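# ESTIMATING THE LENGTH OF A TRAJECTORY AND THE AREA IT ENCLOSES

Claude

*Autonomous unpublished manuscript*

Let $f$ be a plane curve with Hölder smoothness $s>1$ and a Lipschitz inverse, both controlled by a known and sufficiently large constant. The $n$ points $f(j/n)$ are disturbed by independent isotropic Gaussian errors of known, fixed variance, and their labels are lost. Put $\rho_n=\log\log n/\log n$. We show that the minimax risk for the length of $f$ is of exact order $\rho_n^{2s-2}$, for arcs and for closed curves, and that for the enclosed area it is of exact order $\rho_n^{2s-1}$. If $f$ is known to have constant speed, the order becomes $\rho_n^{3s-2}$ for the area and $\rho_n^{4s-4}$ for the length of an arc, but it remains $\rho_n^{2s-2}$ for the length of a closed curve.

*AMS subject classifications.* Primary 62G05; secondary 62C20, 41A17.

*Key words and phrases.* Unlabelled data, arc length, Gaussian deconvolution, minimax lower bound, moment problem.

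## 0. Introduction

The observations in this paper form the unordered set

$$\{Z_{n,j}=f(j/n)+e_{n,j}:\ 1\le j\le n\},\tag{0.1}$$

where $f:[0,1]\to\mathbb C$ is unknown and the real and imaginary parts of the errors are independent $N(0,\sigma^2)$ variables, with $\sigma>0$ known. This model is due to Chow (1987). For continuously differentiable $f$ he recovered the trajectory $f([0,1])$ in the Hausdorff distance, at the rate $(\log n)^{-1/12+\varepsilon}$ when $f'$ does not vanish. In his Section 6(iii) he announced, without a proof or a rate, that quantities such as the arc length can be recovered too.

We determine how accurately this can be done for the length and the enclosed area of simple curves of smoothness $s>1$. The exponent depends on whether the speed $|f'|$ is constant. When it is, the exponent for the length also depends on whether the curve has ends: the optimal error for arcs is the *square* of that for closed curves.

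Later work on Gaussian errors of fixed size has concerned the set itself. For independent samples from a manifold, Genovese, Perone-Pacifico, Verdinelli and Wasserman (2012) placed a truncated Hausdorff risk between $1/\log n$ and roughly $(\log n)^{-1/2}$. Capitao-Miniconi, Gassiat and Lehéricy (2023) reached $(\log\log n)^{2+\varepsilon}/\log n$ for classes of compact supports, even with unknown noise. Moment methods for finite-dimensional families appear in Lo and Khoo (2024) and González-Sanz, Mordant, Samperio and Sen (2025). Lengths have been estimated from data without additive errors; see Cuevas, Fraiman and Rodríguez-Casal (2007) and Arias-Castro and Chau (2020). We know of no earlier minimax rate for length or area in (0.1) or in its version with independent sampling.

Several tools are borrowed. The reduction of Gaussian deconvolution to about $\log n/\log\log n$ moments follows Wu and Yang (2020) and, for unlabelled data, Rigollet and Weed (2019). Rippled curves were used for lower bounds by Genovese et al. (2012). Our arcs are related to quadrature with equal weights, which needs of order $N^2$ nodes for degree $N$ [Bernstein (1937)]. Obtaining exact quadrature from a sampling inequality and a topological argument is an idea we take from Bondarenko, Radchenko and Viazovska (2013). The fixed design is handled with an inequality of Han and Niles-Weed (2024).

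## 1. Preliminary results on polynomials and permanents

For $\beta>0$, let $\|w\|_{(\beta)}$ be the largest of the supremum norms of $w,w',\dots,w^{(\lceil\beta\rceil-1)}$ and the Hölder constant of the last of these with exponent $\beta-\lceil\beta\rceil+1$. We write $\Pi_N$ for the polynomials in one variable of degree at most $N$, and $\|\cdot\|_1$ for the norm of $L^1[-1,1]$. Positive constants $c,C$ may change from line to line. Classical facts quoted without a source are in DeVore and Lorentz (1993).

(a) If a polynomial of degree at most $k$, $k\ge1$, is bounded by 1 on a fixed interval (in two variables, on a fixed disk), then the moduli of its coefficients sum to at most $C^k$. Hence it is at most $C^k$ on any fixed bounded set.

(b) *Jackson's theorem.* Let $I$ be $[-2,2]$ or $[0,2]$, and let $\|w\|_{(\beta)}\le C$ on $I$. There is $[w]_m\in\Pi_m$ such that on $I$

$$|w-[w]_m|\le Cm^{-\beta},\qquad |[w]_m'|\le Cm,$$

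and, if $\beta>1$, $|w'-[w]_m'|\le Cm^{1-\beta}$. (Extend $w$, approximate on $[-3,3]$ and use Bernstein's inequality.) In two variables, a smooth function on a disk is within $C_rk^{-r}$ of a polynomial of degree $k$, for every $r$. The constant depends on bounds for finitely many derivatives.

(c) *Markov and Bernstein inequalities.* For $Q\in\Pi_N$ we have $\sup|Q'|\le N^2\sup|Q|$ on any interval of length 2. For $j\ge1$,

$$\|Q^{(j)}\|_1\le C_jN^{2j}\|Q\|_1,\qquad \|(1-x^2)^{j/2}Q^{(j)}\|_1\le C_jN^j\|Q\|_1$$

[Hille, Szegő and Tamarkin (1937); Ditzian and Totik (1987), Chapter 8].

(d) On a fixed interval $J$, for $s>1$, $1\le r<\infty$ and integers $m\ge1$,

$$\|v'\|_{L^r(J)}\le Cm\|v\|_{L^r(J)}+Cm^{1-s}\|v\|_{(s)}.$$

To see this, cut $J$ into $m$ equal parts, replace $v$ on each by a Taylor polynomial, and use the equivalence of norms on $\Pi_{\lceil s\rceil-1}$.

(e) There is a linear map $V:L^1[-1,1]\to\Pi_{2N}$ with $\|Vw\|_1\le3\|w\|_1$ and $VP=P$ for $P\in\Pi_N$. Indeed, take the de la Vallée Poussin mean of order $N+1$ of the odd function $w(\cos t)\sin t$, and write it as $(Vw)(\cos t)\sin t$.

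(f) Let $w_i$ be supported in $(0,1)$, with derivatives up to order $\lceil s\rceil$ bounded uniformly in $i$. If the intervals $(x_i,x_i+d_i)$ are disjoint and $d_i\le1$, then $\sum_i d_i^sw_i((x-x_i)/d_i)$ has $\|\cdot\|_{(s)}\le C$. The same holds for $N^{-s}w(Nt)$, $N\ge1$, if $w$ is periodic with bounded derivatives. Both facts follow by scaling.

(g) *Poincaré–Miranda theorem* [Kulpa (1997)]. A continuous map from a cube in $\mathbb R^M$ to $\mathbb R^M$ has a zero if, for each $b$, its $b$th component is negative on one of the two faces normal to the $b$th axis and positive on the other.

(h) [Han and Niles-Weed (2024)]. Let $U$ be a positive semidefinite Hermitian $n\times n$ matrix, and let $U/n$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ with $\lambda_2<1$. Then

$$\operatorname{perm}(U)/n!\le\max(1,\lambda_1)^n\prod_{j\ge2}(1-\lambda_j)^{-1}.\tag{1.1}$$

They state this for doubly stochastic $U/n$, so we include the short proof. If $Y$ is a circular complex Gaussian vector with covariance $U$, then

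$$\operatorname{perm}(U)=E\prod_i|Y_i|^2\le E\Big(n^{-1}\sum_i|Y_i|^2\Big)^n=n!\sum_{l_1+\dots+l_n=n}\prod_j\lambda_j^{l_j}.$$

The last equality holds because $n^{-1}\sum|Y_i|^2$ is a sum of independent exponential variables with means $\lambda_j$. Summing geometric series gives (1.1).

## 2. Statements of the main results

Fix $s>1$ and $B>1$. The class $\mathcal A$ of *arcs* consists of the functions $f:[0,1]\to\mathbb C$ with

$$\|f\|_{(s)}\le B,\qquad |f(\theta)-f(\theta')|\ge|\theta-\theta'|/B.\tag{2.1}$$

The class $\mathcal C$ of *closed curves* consists of the 1-periodic functions satisfying (2.1), with $|\theta-\theta'|$ read as distance modulo 1. Let $\mathcal A_0$ and $\mathcal C_0$ be the subclasses in which $|f'|$ is constant; the value of the constant is unknown. All four classes are compact in $C^1$.

Write $\operatorname{len}(f)=\int_0^1|f'|$ and, for $f\in\mathcal C$, write $\operatorname{area}(f)$ for the enclosed area. Throughout, $(\mathcal F,\Phi,\kappa)$ denotes any row of the following table.

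| Class $\mathcal F$ | Functional $\Phi$ | Exponent $\kappa$ |
|---|---|---|
| $\mathcal A$ | len | $2s-2$ |
| $\mathcal A_0$ | len | $4s-4$ |
| $\mathcal C$ | len | $2s-2$ |
| $\mathcal C_0$ | len | $2s-2$ |
| $\mathcal C$ | area | $2s-1$ |
| $\mathcal C_0$ | area | $3s-2$ |

Let $\mu_f$ be the image under $f$ of Lebesgue measure on $[0,1]$, and put

$$M_{ij}(f)=\int x^iy^j\,d\mu_f,\qquad D_k(f,g)=\max_{i+j\le k}|M_{ij}(f)-M_{ij}(g)|.$$

Here is an informal explanation of the table. Moments of degree $k$ resolve a curve down to wavelength $1/k$. A ripple of that wavelength can have height $k^{-s}$ and slope $k^{1-s}$, and it adds the square of its slope to the length. The unseen part of the area is the height times the fluctuation of the density of $\mu_f$ along the underlying smooth curve. That fluctuation is $k^{1-s}$ in general, but at constant speed its unseen part is only the square of the slope. Finally, at constant speed the density per unit length is $1/\operatorname{len}(f)$ everywhere. It can therefore be read off where the resolution is best, and at the end of an arc polynomials resolve distances of order $k^{-2}$.

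**THEOREM 1.** *Let $s>1$ and $B>1$. There is $C=C(s,B)$ such that, for all $k\ge1$ and $f,g\in\mathcal F$,*

$$D_k(f,g)\le k^{-k}\quad\text{implies}\quad|\Phi(f)-\Phi(g)|\le Ck^{-\kappa}.\tag{2.2}$$

The exponents cannot be raised, even when the moments agree exactly.

**THEOREM 2.** *For each $s>1$ there are $B_0(s)$ and $c(s)>0$ with the following property. If $B\ge B_0(s)$, then for all large $k$ there are $f_k,g_k\in\mathcal F$ with*

$$D_k(f_k,g_k)=0,\qquad|\Phi(f_k)-\Phi(g_k)|\ge c(s)k^{-\kappa},$$

*and $\sup|f_k-g_k|\to0$ as $k\to\infty$.*

To define the estimator, let $\mathrm{He}_j(x)=E(x+\sqrt{-1}\,\sigma Y)^j$, where $Y$ is standard normal. Set

$$\hat M_{ij}=n^{-1}\sum_{l=1}^n\mathrm{He}_i(\operatorname{Re}Z_{n,l})\,\mathrm{He}_j(\operatorname{Im}Z_{n,l}),\qquad k_n=\Big\lfloor\frac{\log n}{8\log\log n}\Big\rfloor.$$

These averages do not use the labels. Let $\hat f_n$ be a measurable minimizer of $\max_{i+j\le k_n}|\hat M_{ij}-M_{ij}(g)|$ over $g\in\mathcal F$. It exists by compactness, and it depends on $\sigma$ and on the class.

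**THEOREM 3.** *Let $s>1$, $B\ge B_0(s)$ and $\sigma>0$ be known, and put $\rho_n=\log\log n/\log n$. There are $c,C>0$ such that for all large $n$*

$$c\rho_n^\kappa\le\inf_{\hat\Phi}\sup_{f\in\mathcal F}E_f|\hat\Phi-\Phi(f)|\le\sup_{f\in\mathcal F}E_f|\Phi(\hat f_n)-\Phi(f)|\le C\rho_n^\kappa,\tag{2.3}$$

*where the infimum is over all estimators based on (0.1). Moreover, for each $f\in\mathcal F$, with probability one $|\Phi(\hat f_n)-\Phi(f)|\le C\rho_n^\kappa$ for all large $n$.*

The next three sections contain the proofs. Section 6 treats random design and curves that are only continuously differentiable.

## 3. Proof of Theorem 1

If the theorem fails, there are integers $k\to\infty$ and pairs $f=f_k$, $g=g_k$ with $D_k(f,g)\le k^{-k}$ and $k^\kappa|\Phi(f)-\Phi(g)|\to\infty$. We shall prove $\Phi(f)-\Phi(g)=O(k^{-\kappa})$ along a subsequence, which is a contradiction. Constants may therefore depend on the subsequence.

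Orient closed curves counterclockwise, and pass to a subsequence along which $f$ and $g$ converge in $C^1$. The limits have the same moments, and so the same trajectory $L$.

At a point of $L$ take Cartesian coordinates $(x,y)$ with the $x$-axis tangent to $L$, pointing into $L$ if the point is an end. By (2.1) we may choose the unit of length so small that, for large $k$, the two trajectories meet $[-3,3]^2$ in graphs $y=h(x)$ and $y=\tilde h(x)$, with $|h|,|\tilde h|<1/2$. On these graphs the two measures have densities $p$ and $\tilde p$ with respect to $dx$. The inverse function theorem gives

$$\|h\|_{(s)}+\|\tilde h\|_{(s)}+\|p\|_{(s-1)}+\|\tilde p\|_{(s-1)}\le C,\qquad p,\tilde p\ge c.\tag{3.1}$$

In an *inner chart* both graphs cover $I=[-2,2]$. In an *end chart* we shift $x$ by $o(1)$, and interchange the curves if necessary, so that $h$ begins at $0$ and $\tilde h$ begins at $x_0\ge0$, where $x_0\to0$. There we put $I=[0,2]$.

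A *multiplier* is a smooth function $G(x,y)$, possibly depending on $k$, which vanishes for $|x|\ge1$ and each of whose derivatives is bounded on $[-1,1]^2$ uniformly in $k$. The proof rests on three lemmas.

**LEMMA 3.1.** *In each chart there is a constant $D$ such that, for every multiplier $G$, every $r>0$ and every polynomial $Q(x)$ of degree at most $k/D$,*

$$\int Q\,G(x,h)\,p\,dx-\int Q\,G(x,\tilde h)\,\tilde p\,dx=O\big(k^{-r}\sup\nolimits_I|Q|\big).$$

*Each integral is over the domain of its graph.*

*Testing with* $F(x,y)$ will mean applying this lemma to each term of a finite sum $F=\sum QG$.

Put $q=2\lceil s\rceil+6$, $m=\lfloor c_0k\rfloor$ and $\delta=m^{-2}$, where $c_0\le1/(qD)$ is a small constant. In an end chart, extend $\tilde h$ and $\tilde p$ to $[0,x_0]$ by their Taylor polynomials at $x_0$. This preserves (3.1).

**LEMMA 3.2.** *In an end chart, if $c_0$ is small enough, $x_0=O(\delta^s)$. If $T$ is the Taylor polynomial of $h$ at $0$ of degree $\lceil s\rceil-1$, then both $w=h-T$ and $w=\tilde h-T$ satisfy*

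$$|w(x)|\le C(\delta+x)^s,\qquad|w'(x)|\le C(\delta+x)^{s-1},\qquad x\in I.\tag{3.2}$$

Let $H=[h]_m$, $u=h-H$, $\tilde u=\tilde h-H$ and $J=I\cap[-3/4,3/4]$.

**LEMMA 3.3.** *Let $j=1$ in an end chart and $j\in\{1,2\}$ in an inner chart. In $L^{2j}(J)$, the functions $u,\tilde u$ are $O(m^{-s})$ and their derivatives are $O(m^{1-s})$. For any fixed smooth $\chi_1$ supported in $(-3/4,3/4)$ and any $Q\in\Pi_m$,*

$$\int_I\chi_1Q\,(\tilde u^j-u^j)\,dx=O\big(m^{1-s-js}\sup\nolimits_I|Q|\big).\tag{3.3}$$

We first deduce the theorem. Cover $L$ by the squares $|x|,|y|<1/3$ of finitely many charts, and take a smooth partition of unity $\{\zeta\}$ near $L$ subordinate to them. Fix smooth cutoffs $\chi(x)$ and $\chi_0(x)$ with values in $[0,1]$. The first equals 1 on $[-3/4,3/4]$ and is supported in $(-1,1)$. The second equals 1 on $[-1/2,1/2]$ and is supported in $(-3/4,3/4)$. Write $v=\tilde h-h=\tilde u-u$.

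*Length in $\mathcal A$, $\mathcal C$ and $\mathcal C_0$.* Up to a scale factor, a chart contributes $\int\zeta(x,h)\sqrt{1+h'^2}\,dx$ to the length. Extending $\tilde h$ changes its contribution by $O(x_0)=O(m^{-2s})$. By Taylor's formula and Lemma 3.3, the two contributions differ by

$$\int_I(b_0v+b_1v')\,dx+O(m^{2-2s}),$$

where $b_0=\zeta_y(x,h)\sqrt{1+h'^2}$ and $b_1=\zeta(x,h)h'/\sqrt{1+h'^2}$. These functions have $\|b_i\|_{(s-1)}\le C$ and vanish for $|x|\ge1/2$. So they may be replaced by $\chi_0[b_i]_m$ at a cost of $O(m^{2-2s})$.

Now integrate the second term by parts. There is a boundary term only in an end chart, and it is $O(|v(0)|)=O(m^{-2s})$ by (3.2). The remaining integrals have the form (3.3), with $j=1$ and $\sup|Q|\le Cm$. Summing over the charts,

$$\operatorname{len}(f)-\operatorname{len}(g)=O(m^{2-2s}).\tag{3.4}$$

*Area in $\mathcal C$.* The area is the integral along the curve of a fixed smooth 1-form $\omega$. Write $d(\zeta\omega)=G\,dx\wedge dy$, so that $G$ is a multiplier vanishing for $|x|\ge1/2$. By Green's theorem, the difference of the areas is a sum over the charts of terms

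$$\pm\int_I\int_{h(x)}^{\tilde h(x)}G\,dy\,dx.\tag{3.5}$$

Apart from its sign, such a term equals $\int\chi_0[G(\cdot,h)]_m\,v\,dx+O(m^{-2s})$. By (3.3) this is $O(m^{1-2s})$.

*Area in $\mathcal C_0$.* Now $p=\sqrt{1+h'^2}/\Lambda$ and $\tilde p=\sqrt{1+\tilde h'^2}/\tilde\Lambda$, where $\Lambda,\tilde\Lambda$ are the two lengths in the units of the chart. The polynomial $W_0=[(1+h'^2)^{-1/2}]_m$ satisfies $W_0\sqrt{1+H'^2}=1+O(m^{1-s})$. One Newton step squares the error:

$$W=\tfrac12W_0\big(3-W_0^2(1+H'^2)\big)\in\Pi_{5m},\qquad W\sqrt{1+H'^2}=1+O(m^{2-2s}).$$

Hence, with $\tau=H'/(1+H'^2)$,

$$W\sqrt{1+\tilde h'^2}=1+\tau\tilde u'+O(\tilde u'^2+m^{2-2s}).$$

Put $F(x,y)=G(x,y)W(x)(y-H(x))$. Hölder's inequality and the $L^4$ bounds in Lemma 3.3 give

$$\tilde\Lambda\int F(x,\tilde h)\tilde p=\int G(x,\tilde h)\tilde u+\int G(x,\tilde h)\tau\tilde u\tilde u'+O(m^{2-3s}),$$

$$\int\!\!\int_H^{\tilde h}G\,dy\,dx=\int G(x,\tilde h)\tilde u-\frac12\int G_y(x,H)\tilde u^2+O(m^{-3s}).$$

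Let $Q_1=[G(\cdot,h)h'/(1+h'^2)]_m$ and $Q_2=[G_y(\cdot,h)]_m$. Then

$$G(x,\tilde h)\tau=\chi_0Q_1+O(m^{1-s}+|\tilde u|),\qquad G_y(x,H)=\chi_0Q_2+O(m^{-s}),$$

and both errors vanish off $J$. Substituting and integrating by parts, we find

$$\int\!\!\int_H^{\tilde h}G\,dy\,dx=\tilde\Lambda\int F(x,\tilde h)\tilde p+\frac12\int\big((\chi_0Q_1)'-\chi_0Q_2\big)\tilde u^2+O(m^{2-3s}).\tag{3.6}$$

The same formula holds without tildes, with the same $F,Q_1,Q_2$. Subtract it from (3.6). By testing with $F$ and by (3.4), the first terms differ by $O(m^{2-2s}m^{-s})$, since $\int F(x,h)p=O(m^{-s})$. By (3.3) with $j=2$, the second terms differ by $O(m\cdot m^{1-3s})$. Thus (3.5) is $O(m^{2-3s})$.

*Length in $\mathcal A_0$.* One end chart suffices. Define polynomials $K_0\in\Pi_{m-1}$ and $K$ by

$$K_0(1-\cos t)=\frac{1-\cos mt}{m^2(1-\cos t)},\qquad K=K_0^q.$$

On $[0,2]$ we have $0\le K_0\le\min(1,2\delta/x)$ and, by Section 1c, $|K_0'|\le1/\delta$. Also $K_0(0)=1$. Consequently

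$$\begin{gathered}0\le K\le C(1+x/\delta)^{-q},\qquad|K'|\le C\delta^{-1}(1+x/\delta)^{1-q},\\ K\ge\tfrac12\quad\text{on }[0,\delta/(2q)],\end{gathered}\tag{3.7}$$

with constants depending only on $s$. Put $\varphi=\chi Kx/\delta$, redefine $\tau=T'/(1+T'^2)$, and let

$$F(x,y)=\frac{\varphi+(\varphi\tau)'\,(y-T)}{\sqrt{1+T'^2}}.$$

With $w=\tilde h-T$, the bounds (3.2) and (3.7) give

$$\begin{aligned}\tilde\Lambda\int_{x_0}^2F(x,\tilde h)\tilde p&=\int_{x_0}^2\big(\varphi+(\varphi\tau)'w\big)\big(1+\tau w'+O(w'^2)\big)\\&=\int_{x_0}^2\big(\varphi+(\varphi\tau w)'\big)+O(\delta^{2s-1})\\&=\int_0^2\varphi+O(\delta^{2s-1}).\end{aligned}$$

The last step uses $0\le\varphi\le x/\delta$, $x_0=O(\delta^s)$ and $w(x_0)=O(\delta^s)$. The same computation applies to the other curve, with $0$ in place of $x_0$. Testing with $F$ now yields

$$(\Lambda^{-1}-\tilde\Lambda^{-1})\int_0^2\varphi=O(\delta^{2s-1}).$$

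Since $\int_0^2\varphi\ge c\delta$, we obtain $\Lambda-\tilde\Lambda=O(\delta^{2s-2})=O(m^{4-4s})$.

All six rows are thus reduced to the lemmas, to which we turn.

**PROOF OF LEMMA 3.1.** After multiplying $G$ by a cutoff in $y$, we may assume that it is supported in $[-1,1]^2$. The quantity to be bounded is then $\int QG\,d(\mu_f-\mu_g)$, up to sign.

Choose a fixed disk $x^2+y^2\le R$, with $R>4$, that contains all the trajectories. Let $l=\lfloor k/6\rfloor$, and let $E(x,y)$ be the probability that a binomial variable with parameters $l$ and $(x^2+y^2)/R$ is at most $3l/R$. This is a polynomial of degree at most $k/3$, with values in $[0,1]$ on the disk. By Hoeffding's inequality, $E\ge1-e^{-ck}$ for $x^2+y^2\le2$ and $E\le e^{-ck}$ for $4\le x^2+y^2\le R$.

Let $G_k$ be a polynomial of degree at most $k/3$ within $O(k^{-r})$ of $G$ on the disk. Assume $\sup_I|Q|=1$ and $D\ge3$, and put $P=QEG_k$.

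A point of either trajectory with $x^2+y^2<4$ has $x\in I$, so $P-QG=O(k^{-r})$ there. At the other points of the trajectories $G=0$, and $P=O(C^{k/D}e^{-ck})$ by Section 1a. This is $O(k^{-r})$ once $D$ is large, and the choice of $D$ does not involve $G$ or $r$. Finally, $P$ has degree at most $k$, so Section 1a gives $|\int P\,d(\mu_f-\mu_g)|\le C^kk^{-k}$. □

**PROOF OF LEMMA 3.2.** First form $K$ with $m_1=\lfloor k/(qD)\rfloor$ in place of $m$, put $\delta_1=m_1^{-2}$, and test with $\chi K$. If $x_0>0$, then (3.7) gives $c\delta_1\le C\delta_1^qx_0^{1-q}$. Hence $x_0\le Ck^{-2}\le Cc_0^2\delta$, with $C$ independent of $c_0$.

Return to the index $m$, put $l=\lceil s\rceil$, and define

$$Q(x)=\sum_{j=1}^{l+1}(-1)^{j-1}\binom l{j-1}\frac{K(x/j)}j.$$

Then $Q(0)=1/(l+1)$ and $|Q'|\le C/\delta$ on $I$. So $Q\ge1/(2l+2)$ on $[0,x_0]$ if $c_0$ is small. For $0\le i<l$,

$$\int_0^2\chi\,x^i\,\frac{K(x/j)}j\,dx=j^i\int_0^2t^iK(t)\,dt+O(\delta^q).$$

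The $l$th difference of $j\mapsto j^i$ vanishes, and therefore $\int_0^2\chi Qx^i\,dx=O(\delta^q)$. By (3.1), $p-\tilde p$ is a polynomial of degree less than $l$ with bounded coefficients, plus $O(x^{s-1})$. Thus $\int_0^2\chi Q(p-\tilde p)=O(\delta^s)$. Testing with $\chi Q$ now gives $\int_0^{x_0}Q\tilde p=O(\delta^s)$, and so $x_0=O(\delta^s)$.

For $h-T$, (3.2) is Taylor's theorem. For $w=\tilde h-T$ there is a polynomial $P$ of degree less than $s$ with $w=P+O(x^s)$ and $w'=P'+O(x^{s-1})$. Testing with $\chi K(y-T)^2$ gives $\int_{x_0}^2\chi Kw^2=O(\delta^{2s+1})$. Since $x_0=o(\delta)$, it follows from (3.7) that

$$\int_{\delta/(4q)}^{\delta/(2q)}P^2=O(\delta^{2s+1}).$$

By scaling, the coefficient of $x^i$ in $P$ is $O(\delta^{s-i})$. This proves (3.2). □

**PROOF OF LEMMA 3.3.** In an end chart we integrate over all of $I$ when testing. By Lemma 3.2 this adds an error $O(m^{-2s}\sup_I|Q|)$ in Lemma 3.1, which is small enough for each use below.

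The bounds on $u$ and $u'$ hold uniformly on $I$ by Section 1b. Testing with $\chi(y-H)^{2j}$ gives the bound on $\tilde u$. Section 1d, applied to $v=\tilde h-h$, gives the bound on $\tilde u'$.

Let $\Delta=p-\tilde p$. Testing with $\chi[\Delta]_m$ shows that

$$\int_I\chi\Delta^2\le Cm^{1-s}\Big(\int_I\chi\Delta^2\Big)^{1/2}+Cm^{-2s}.$$

Hence $\Delta=O(m^{1-s})$ in $L^2(J)$. With $P=[1/p]_m$, both $Pp-1$ and $P\tilde p-1$ are then $O(m^{1-s})$ in $L^2(J)$. Test with $\chi_1QP(y-H)^j$, and replace $Pp$ and $P\tilde p$ by 1. The Cauchy–Schwarz inequality bounds the resulting error and gives (3.3). □

## 4. Proof of Theorem 2

Closed curves can be treated by symmetry, so we begin with them. Put $N=k+1$, $a=N^{-s}$ and $t=2\pi\theta$, and let $\langle\cdot\rangle$ denote the mean over $t$.

Suppose that $f=r(t)e^{i\vartheta(t)}$, where $r$ and $\vartheta(t)-t$ have period $2\pi/N$. Then $\mu_f$ is invariant under rotation by $2\pi/N$. So $\langle f^j\bar f^{\,l}\rangle$ vanishes for $0<|j-l|<N$, and it equals $\langle r^{2j}\rangle$ for $j=l$. Two such curves therefore have $D_k=0$ as soon as $r$ has the same distribution for both.

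In both examples below, $r-1$ and $\vartheta-t$ are $a$ times periodic functions of $Nt$ with bounded derivatives of each order. By Section 1f the curves are bounded in $\|\cdot\|_{(s)}$, and they tend to $e^{it}$ in $C^1$. So they belong to $\mathcal C$ for large $B$ and $k$, and their uniform distance tends to zero.

*Area in $\mathcal C$.* Take $r=1+a\cos Nt$ and $\vartheta=t\pm a\sin Nt$. The areas are $\pi\langle r^2\vartheta'\rangle=\pi\langle r^2\rangle\pm\pi a^2N$, and they differ by $2\pi N^{1-2s}$.

*Length and area in $\mathcal C_0$.* Let $w(t)=\cos t+\cos2t$, so that $\langle w\rangle=0$, $\langle w'^2\rangle=5/2$ and $\langle ww'^2\rangle=3/4$. For $\nu=N$ and $\nu=2N$ put

$$r(t)=1+aw(\nu t),\qquad\vartheta(t)=\int_0^t\frac{\sqrt{v^2-r'^2}}r,\tag{4.1}$$

where the number $v$ is chosen so that $\langle\vartheta'\rangle=1$. Since $r\to1$ and $r'\to0$ uniformly, such a $v$ exists and tends to 1. The curve has constant speed, and the distribution of $r$ does not depend on $\nu$. As a function of $\nu t$, $\vartheta'-1$ has mean zero and derivatives $O(a+a^2N^2)=O(aN)$. Thus $\vartheta-t$ has the form claimed above.

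The number $R=\langle1/r\rangle=1+O(a^2)$ is the same for both curves. Put

$$\Delta=1-\sqrt{1-r'^2/v^2}=(1+o(1))r'^2/2.$$

The condition on $v$ reads $1/v=R-\langle\Delta/r\rangle$, whence

$$\operatorname{len}=2\pi v=2\pi/R+(5\pi/2+o(1))a^2\nu^2.\tag{4.2}$$

The area is $\pi v\langle r(1-\Delta)\rangle$. The function $Rr-1/r=2aw(\nu t)+O(a^2)$ has mean zero, so

$$\begin{aligned}\operatorname{area}-\frac\pi R&=\frac{\pi v}R\big\langle(1-\Delta)(Rr-1/r)\big\rangle\\&=-\frac{\pi v}R\big\langle\Delta\,(Rr-1/r)\big\rangle=-(3\pi/4+o(1))a^3\nu^2.\end{aligned}$$

Comparing $\nu=N$ with $\nu=2N$, the lengths differ by a quantity of order $N^{2-2s}$ and the areas by one of order $N^{2-3s}$. Since $\mathcal C_0\subset\mathcal C$, all four rows for closed curves are settled.

For arcs there is no such symmetry, and the moments must be matched directly. Divide $[-1,1]$ into $M$ intervals, called *blocks*, and halve each block into two *cells* $I_i=[x_i,x_i+d_i]$. Let $\gamma\in(0,1)$ be a small constant, and let the integer $N$ now be free. We use two divisions:

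- the *uniform* division, with $M=\lceil N^2/\gamma\rceil$ and $d_i=1/M$;
- the *Chebyshev* division, with $M=\lceil N/\gamma\rceil$ and block endpoints $\cos(\pi l/M)$, $0\le l\le M$.

In the second case, for $x\in I_i$,

$$c\sqrt{1-x^2}/M\le d_i\le C\big(\sqrt{1-x^2}/M+M^{-2}\big).\tag{4.3}$$

In both cases Section 1c gives

$$\sum_id_i^j\int_{I_i}|Q^{(j)}|\le C_j\gamma\|Q\|_1,\qquad Q\in\Pi_{2N},\ j\ge1.\tag{4.4}$$

For $\xi\in[0,1]^{2M}$, let $A_\xi Q$ be the step function equal to $Q(x_i+d_i\xi_i)$ on $I_i$. Then

$$\|Q-A_\xi Q\|_1\le C_1\gamma\|Q\|_1,\qquad Q\in\Pi_{2N}.\tag{4.5}$$

In the next two lemmas $\xi$ carries the maximum norm and functions of $x$ carry the $L^1$ norm. All bounds in them are independent of $N$, $i$, $\gamma$ and the parameters $\alpha,\eta$ introduced below.

**LEMMA 4.1.** *If $\gamma$ is small, there are $\ell_i^\xi\in\Pi_{2N}$ with $\|\ell_i^\xi\|_1\le6d_i$ such that*

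$$P=\sum_iP(x_i+d_i\xi_i)\,\ell_i^\xi,\qquad P\in\Pi_N.\tag{4.6}$$

*The operator $A_\xi$ on $\Pi_{2N}$ and the polynomials $\ell_i^\xi/d_i$ have bounded derivatives of each order in $\xi$.*

Fix a smooth $\psi$ supported in $(1/4,3/4)$ with $\int\psi'^2=1$. Given $\alpha\in[0,1/2]^M$, let $c_i=\alpha_b$ on the left cell of block $b$ and $c_i=-\alpha_b$ on its right cell. Given $\eta\ge0$, put

$$\varepsilon=\eta^2/12,\qquad S(u)=(1+\varepsilon)\sqrt{1+\eta^2\psi'(u)^2}.$$

**LEMMA 4.2.** *If $\gamma$ and $\eta$ are small, there are functions $\xi_i:[1/4,3/4]\to(0,1)$, with bounded derivatives of each order and depending continuously on $\alpha$ in $C^1$, such that*

$$\xi_i'=1+c_i+O(\gamma+\eta^2)\tag{4.7}$$

*and, for every $u\in[1/4,3/4]$ and $P\in\Pi_N$,*

$$\sum_id_iP(x_i+d_i\xi_i(u))\sqrt{\xi_i'(u)^2+\eta^2\psi'(u)^2}=S(u)\sum_id_iP(x_i+d_iu).\tag{4.8}$$

Grant these for the moment. Put $a=M^{-s}$, and let $E(x)$ be a polynomial to be chosen. For $u\in[1/4,3/4]$ define

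$$\begin{aligned}h(x)&=aE(x)\psi(u)&&\text{at }x=x_i+d_iu,\\ \tilde h(x)&=aE(x)\psi(u)&&\text{at }x=x_i+d_i\xi_i(u),\end{aligned}$$

and let both functions vanish elsewhere on $[-1,1]$. Thus $h$ has one bump in each cell, and $\tilde h$ has the same bumps, alternately widened and narrowed. Our arcs $f$ and $g$ will be the two graphs.

*Length in $\mathcal A_0$.* Take $N=k$, the uniform division, $E=1$ and $\eta=aM=M^{1-s}$. Traverse both graphs at constant speed. By Section 1f and Lemma 4.2, $h$ and $\tilde h$ are bounded in $\|\cdot\|_{(s)}$ and have slopes $O(\eta)$. So both arcs lie in $\mathcal A_0$ for large $B$, and both tend uniformly to $\theta\mapsto2\theta-1$.

Let $\lambda$ and $\tilde\lambda$ be arc length measure on the two graphs. We claim that $\alpha$ can be chosen so that

$$\int P(x)y^l\,d\tilde\lambda=(1+\varepsilon)\int P(x)y^l\,d\lambda,\qquad P\in\Pi_N,\ l\ge0.\tag{4.9}$$

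For $l\ge1$ this holds for every $\alpha$: multiply (4.8) by $(a\psi(u))^l$ and integrate in $u$. For $l=0$ it says that $\int w_\alpha P\,dx=0$, where

$$w_\alpha=\eta^{-2}\Big(\sqrt{1+\tilde h'^2}-(1+\varepsilon)\sqrt{1+h'^2}\Big),\qquad|w_\alpha|\le C.$$

Apply Lemma 4.1 with $\xi_i=1$ on left cells and $\xi_i=0$ on right cells, and call the corresponding operator $A$. Both nodes of block $b$ are then at its midpoint $z_b$. So $P=\sum_bP(z_b)\ell_b$, where $\ell_b\in\Pi_{2N}$ and $\|\ell_b\|_1\le12/M$. Writing $P=AP+(P-AP)$, we get

$$\int w_\alpha P=\frac1M\sum_bP(z_b)\Gamma_b(\alpha),\qquad\Gamma_b(\alpha)=M\int_{\text{block }b}w_\alpha+M\int w_\alpha(\ell_b-A\ell_b).$$

The second term of $\Gamma_b$ is $O(\gamma)$ by (4.5). For the first, (4.7) shows that the length of the graph of $\tilde h$ over $I_i$ exceeds $1/M$ by

$$\frac1M\int_{1/4}^{3/4}\Big(\sqrt{\xi_i'^2+\eta^2\psi'^2}-\xi_i'\Big)du=\frac{\eta^2}M\Big(\frac1{2(1+c_i)}+O(\gamma+\eta^2)\Big).$$

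The same estimate holds for $h$, with $c_i=0$. Adding the two cells of a block,

$$\Gamma_b(\alpha)=\frac{\alpha_b^2}{1-\alpha_b^2}-\frac16+O(\gamma+\eta^2),$$

uniformly in $b$ and $\alpha$. Fix $\gamma$ small and let $N$ be large. Then $\Gamma_b<0$ when $\alpha_b=0$, and $\Gamma_b>0$ when $\alpha_b=1/2$. The $\Gamma_b$ are continuous, so by Section 1g they have a common zero. This proves (4.9).

Taking $P=1$ and $l=0$ gives $\operatorname{len}(g)=(1+\varepsilon)\operatorname{len}(f)$. Dividing (4.9) by this equality gives $D_k(f,g)=0$. The lengths differ by at least $2\varepsilon=M^{2-2s}/6\ge ck^{4-4s}$.

*Length in $\mathcal A$.* Take $E=(1-x^2)^{\lceil s\rceil}$, $N=2\lceil s\rceil k$, the Chebyshev division, $\eta=0$ and all $\alpha_b=1/2$. Parametrize both graphs by $x=2\theta-1$.

If $l\ge1$ and $j+l\le k$, apply (4.8) to $P=x^jE^l$, multiply by $(a\psi)^l$ and integrate. The result is $\int x^j\tilde h^l\,dx=\int x^jh^l\,dx$. For $l=0$ this is trivial, so $D_k(f,g)=0$.

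By (4.3), the polynomial $u\mapsto aE(x_i+d_iu)$ is $O(d_i^s)$ on $[0,1]$. Its degree is fixed, so its derivatives are $O(d_i^s)$ too. Section 1f then puts both arcs in $\mathcal A$ for large $B$. Their uniform distance is $O(a)$ and their slopes are $O(aM)$.

On the bump in a cell $I_i$ of block $b$ we have $\tilde h'=aE(z_b)\psi'/(d_i\xi_i')+O(a)$. Hence

$$\int_{I_i}\tilde h'^2=\frac{a^2E(z_b)^2}{d_i}\Big(\frac1{1+c_i}+O(\gamma)\Big)+O(a^2),$$

and likewise for $h$ with $c_i=0$. Over a block, the terms $1/(1+c_i)$ add up to $8/3$ for $\tilde h$ and to 2 for $h$. Moreover $1/d_i\ge cM$, and $E(z_b)\ge c$ on a fixed proportion of the blocks. For small $\gamma$ it follows that

$$\operatorname{len}(g)-\operatorname{len}(f)=\frac12\int(\tilde h'^2-h'^2)+O(a^4M^4)\ge ca^2M^2-O(a^2M+a^4M^4).$$

This is at least $ck^{2-2s}$ for large $k$.

Only the two lemmas are left.

**PROOF OF LEMMA 4.1.** With $V$ from Section 1e, consider $T_\xi=\mathrm{Id}-V(\mathrm{Id}-A_\xi)$ on $\Pi_{2N}$. If $6C_1\gamma\le1$, then (4.5) shows that $T_\xi$ has an inverse of norm at most 2. Put $\ell_i^\xi=T_\xi^{-1}V1_{I_i}$. For $P\in\Pi_N$ we have $T_\xi P=VA_\xi P$, and this is (4.6).

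The $j$th derivative of $A_\xi Q$ in $\xi$, in directions of norm at most one, has $L^1$ norm at most

$$\sum_id_i^{j+1}\sup_{I_i}|Q^{(j)}|\le\sum_i\Big(d_i^j\int_{I_i}|Q^{(j)}|+d_i^{j+1}\int_{I_i}|Q^{(j+1)}|\Big)\le(C_j+C_{j+1})\|Q\|_1.$$

So the derivatives of $A_\xi$ are bounded in operator norm. The same is then true of $T_\xi$ and of $T_\xi^{-1}$. □

**PROOF OF LEMMA 4.2.** Let $\mathbf c$ be the step function with values $c_i$, and let $A_u$ denote $A_\xi$ with every $\xi_i$ equal to $u$. Define

$$R_i(u,\xi)=\frac1{d_i}\int_{-1}^1\Big(S(u)(A_u-A_\xi)\ell_i^\xi-\mathbf c\,A_\xi\ell_i^\xi\Big)dx,\qquad S_i(u,\xi)=S(u)+c_i+R_i(u,\xi).$$

For $P\in\Pi_N$, (4.6) gives

$$\begin{aligned}\sum_id_iP(x_i+d_i\xi_i)S_i&=\int(S+\mathbf c)A_\xi P+\int\big(S(A_u-A_\xi)P-\mathbf cA_\xi P\big)\\&=S(u)\sum_id_iP(x_i+d_iu).\end{aligned}\tag{4.10}$$

The two cells of a block have equal lengths and opposite $c_i$. Therefore $|\int\mathbf cA_\xi Q|\le\sum_id_i\int_{I_i}|Q'|$ for every polynomial $Q$. Together with (4.4), (4.5) and $\|\ell_i^\xi\|_1\le6d_i$, this gives $R_i=O(\gamma)$. By Lemma 4.1, the derivatives of $R_i$ of each order in $(u,\xi)$ are bounded.

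Now solve the system

$$\xi_i'(u)=\sqrt{S_i(u,\xi(u))^2-\eta^2\psi'(u)^2},\qquad\xi_i(1/2)=1/2.$$

Its right side is $1+c_i+O(\gamma+\eta^2)$, which lies in $[0.4,1.6]$ for small $\gamma$ and $\eta$. So the solution exists on $[1/4,3/4]$, stays in $[0.1,0.9]^{2M}$ and satisfies (4.7). Repeated differentiation of the system bounds its derivatives in the maximum norm. Continuity in $\alpha$ is the usual dependence of solutions on parameters. Along the solution, (4.10) becomes (4.8). □

## 5. Proof of Theorem 3

We start with the upper bounds. Let $k=k_n$. If $X$ is $N(x,\sigma^2)$, then $E\,\mathrm{He}_j(X)=x^j$. So $E\hat M_{ij}$ is a Riemann sum for $M_{ij}(f)$, with error at most $CkB^k/n$ when $i+j\le k$.

By Jensen's inequality, each summand of $\hat M_{ij}$ has fourth moment at most $(Ck)^{2k}$, which is at most $n^{1/4}$ for large $n$. Independence gives $E|\hat M_{ij}-E\hat M_{ij}|^4\le Cn^{-7/4}$. Hence, uniformly in $f\in\mathcal F$,

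$$P_f\Big(\max_{i+j\le k}|\hat M_{ij}-M_{ij}(f)|>\tfrac12n^{-1/8}\Big)\le Ck^2n^{-5/4}.\tag{5.1}$$

Outside this event $D_k(\hat f_n,f)\le n^{-1/8}\le k^{-k}$, and Theorem 1 applies. Since $\Phi$ is bounded on $\mathcal F$, the last inequality in (2.3) follows. The right side of (5.1) is summable, which gives the almost sure statement.

For the lower bound we must compare two unordered samples whose members are not identically distributed. Such a sample is equivalent to its members listed in uniformly random order. Let $\phi$ be the density of one error.

**LEMMA 5.1.** *Let $|z_i|,|\tilde z_i|\le B$ for $1\le i\le n$, and put*

$$\phi_i=\phi(\cdot-z_i),\qquad\tilde\phi_i=\phi(\cdot-\tilde z_i),\qquad p=\frac1n\sum_i\phi_i,\qquad\tilde p=\frac1n\sum_i\tilde\phi_i.$$

*Let $\mathbf P$ and $\tilde{\mathbf P}$ be the laws of independent observations from $(\phi_i)$ and from $(\tilde\phi_i)$, listed in random order. Their total variation distance is at most $C(B,\sigma)\Delta$, where*

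$$\Delta=\max_i|z_i-\tilde z_i|+\Big(n\int\frac{(\tilde p-p)^2}p\Big)^{1/2}.$$

Apply the lemma with $z_i=f_k(i/n)$ and $\tilde z_i=g_k(i/n)$, where $f_k,g_k$ come from Theorem 2 and now $k=\lceil4\log n/\log\log n\rceil$. The first term of $\Delta$ tends to zero.

For the second term, note that $\phi(z-w)/\phi(z)$ is the value at $t=1$ of

$$\exp\big\{\big(t\operatorname{Re}(z\bar w)-t^2|w|^2/2\big)/\sigma^2\big\}.$$

The coefficient of $t^j$ here is a polynomial of degree at most $j$ in the coordinates of $w$. For $|w|\le B$ and $\tau\ge2$, Cauchy's estimate bounds it by $\tau^{-j}e^{C\tau|z|+C\tau^2}$. The terms with $j\le k$ integrate to zero against $\mu_{f_k}-\mu_{g_k}$. Allowing for the errors of the two Riemann sums,

$$|\tilde p(z)-p(z)|\le C\phi(z)\big(\tau^{-k}e^{C\tau|z|+C\tau^2}+n^{-1}e^{C|z|}\big).$$

Also

$$p(z)\ge\min_{|w|\le B}\phi(z-w)\ge c\,\phi(z)e^{-C|z|}.\tag{5.2}$$

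Take $\tau=(\log n)^{1/4}$, so that $\tau^{-2k}\le n^{-2}$. Then $\int(\tilde p-p)^2/p\le n^{-2}e^{C\sqrt{\log n}}$, and so $\Delta\to0$.

Thus the laws of the data under $f_k$ and $g_k$ are at total variation distance $o(1)$. Any estimator must then, under one of the two, err by at least $|\Phi(f_k)-\Phi(g_k)|/2\ge c\rho_n^\kappa$ with probability at least $1/2-o(1)$. This gives the first inequality in (2.3).

**PROOF OF LEMMA 5.1.** We may assume $\Delta>0$. Work in the complex Hilbert space $L^2(p)$, and for $t\in\mathbb C$ put

$$u_i(t)=\frac{(1-t)\phi_i+t\tilde\phi_i}p,\qquad\Psi(t)=\frac1{n!}\sum_\pi u_{\pi(1)}(t)\otimes\dots\otimes u_{\pi(n)}(t),$$

the sum being over all permutations. Then $\Psi$ is a polynomial in $t$, and $\Psi(0),\Psi(1)$ are the densities of $\mathbf P,\tilde{\mathbf P}$ with respect to $p^{\otimes n}$. We claim that

$$\|\Psi(t)\|\le C\qquad\text{for }|t|\le c/\Delta.\tag{5.3}$$

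If $\Delta<c$, Schwarz's lemma then gives $\|\Psi(1)-\Psi(0)\|\le2C\Delta/c$, which bounds the total variation distance. If $\Delta\ge c$ the assertion is trivial.

We have $\|\Psi(t)\|^2=\operatorname{perm}(U)/n!$, where $U$ is the Gram matrix of the $u_i(t)$. The nonzero eigenvalues of $U/n$ are those of the operator

$$K_tw=\frac1n\sum_i(w,u_i(t))\,u_i(t).$$

By (5.2), $\|u_i(0)\|\le C$ and $\|u_i(t)-u_i(0)\|\le C|t|\Delta$. So $K_t$ has bounded trace on the disk in (5.3).

Again by (5.2), all $\phi_i\ge\beta\nu$ for some constant $\beta>0$ and some probability density $\nu$. Let $w\perp1$ and $m_i=\int w\phi_i$, so that $\sum m_i=0$. Then

$$\begin{aligned}\|w\|^2&=\frac1n\sum_i\Big(|m_i|^2+\int|w-m_i|^2\phi_i\Big)\\&\ge\frac1n\sum_i\Big(|m_i|^2+\beta\Big|\int w\nu-m_i\Big|^2\Big)\ge(1+\beta)(K_0w,w).\end{aligned}$$

If $c$ in (5.3) is small, it follows that $(K_tw,w)\le(1-c_1)\|w\|^2$ for all $w\perp1$, with a constant $c_1>0$. In particular $\lambda_2\le1-c_1$.

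Next, $K_t1=1+t(\tilde p-p)/p$. The last term is orthogonal to 1 and has norm at most $cn^{-1/2}$. For a unit vector $b+w$, with $b$ constant and $w\perp1$, the quadratic form of $K_t$ is therefore at most

$$|b|^2+2cn^{-1/2}\|w\|+(1-c_1)\|w\|^2\le1+\frac{c^2}{c_1n}.$$

Thus $\lambda_1\le1+C/n$. Now (1.1) gives $\|\Psi(t)\|^2\le\exp(C+c_1^{-1}\operatorname{tr}K_t)$, which is (5.3). □

## 6. Remarks

(i) *Independent sampling.* Theorem 3 remains true when the points $j/n$ are replaced by independent uniform variables on $[0,1]$. The proof of (5.1) is unchanged, and the usual $\chi^2$ bound for product measures replaces Lemma 5.1. The classes $\mathcal A_0$ and $\mathcal C_0$ then describe sampling from the uniform distribution on an unknown curve.

(ii) *Comparison with the trajectory.* The two curves (4.1) are polar graphs with slopes $o(1)$, and at the angle $\pi/N$ their radii are $1$ and $1+2a$. Their Hausdorff distance is therefore at least $N^{-s}$ for large $N$. By Section 5, the Hausdorff risk over $\mathcal C_0$ is at least $c\rho_n^s$. For $s>2$, the minimax error for the area in this class is thus of smaller order than the *square* of the minimax error for the trajectory.

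(iii) *Continuously differentiable curves.* Take $a=a_0/N$ in (4.1), with $a_0$ small and fixed. The curves stay within $O(a_0)$ of the circle in $C^1$ and converge to it uniformly. Formula (4.2) holds with $O(a_0^2)+o(1)$ in place of $o(1)$, so the lengths differ by a fixed amount. The lower bound argument of Section 5 uses only bounds on $f$ and $f'$. Hence, under Chow's assumptions, no estimator of the length is uniformly consistent. This is so even if the speed is constant, $|f|,|f'|\le B$ for a large $B$, and the second condition in (2.1) holds modulo 1. Consistency at each fixed curve is not contradicted.

(iv) *Open problems.* Our estimator uses $s$, $B$ and $\sigma$, and we give no efficient algorithm for it. We do not know whether all six exponents survive when $\sigma$ is unknown. Chow's announcement also mentions the area of a surface $f([0,1]^2)$. It would be of interest to know whether an edge helps there as an end does for an arc.
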